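# Failure of finite-step replica symmetry breaking in the randomly weighted feedback vertex set problem beyond degree three

Claude

*Autonomous unpublished manuscript*

**Abstract.** A feedback vertex set (FVS) is a set of vertices whose removal leaves a forest. Qin, Zeng and Zhou estimated its minimum size in random regular graphs with one step of replica symmetry breaking. We ask how far such an estimate can be improved by further steps. Let the vertex weights be independent, with a continuous density that is positive exactly on an open subinterval of $[1,2]$, however short. For regular random graphs of every degree $K\ge4$, and for Erdős–Rényi graphs of every mean degree $c>1$, we prove that the optimized $r$-step values are lower bounds on the minimum FVS weight that increase strictly with $r$. Hence no finite number of steps is exact, and each fixed number also fails at all sufficiently low positive temperatures. For $K=3$ and the same weights, the replica-symmetric value is exact. For unit weights, with $K\ge4$ or $c>1$, we obtain a partial result. A finite-step solution is never exact if its cavity fields are integers, if they exceed $1/2$ with positive probability, or if their law has a nonzero non-atomic part with bounded density.

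## I. Introduction

Consider an undirected graph with a positive weight on each of its $N$ vertices. A feedback vertex set (FVS) meets every cycle of the graph. We write $\Gamma_N$ for the least total weight of such a set. Computing it is NP-hard even for unit weights [1].

Zhou [2] expressed the weighted problem as a spin glass model with local constraints and studied its replica-symmetric (RS) theory. For unit weights, Qin, Zeng and Zhou [3] located the glass transitions of this model. They also estimated the minimum FVS size by the zero-temperature theory with one step of replica symmetry breaking (1RSB). Related 1RSB predictions appear in [4,5]. With unit weights, $\Gamma_N/N$ is known to tend to $1/4$ on random cubic graphs [6] and to $1/3$ on random 4-regular graphs [7].

A 1RSB solution can be unstable towards a second step [8]. Bartha, Sun and Zhang [9] made this instability rigorous for MAX-NAE-SAT by perturbing a two-step interpolation bound, and we build on that idea. For independent sets in random regular graphs, the factorized 1RSB value is exact precisely for degrees at least 20 [10]. Auffinger, Chen and Zeng [11] excluded every finite number of steps for the ground state of the fully connected Sherrington–Kirkpatrick model, by inserting a new innermost level. For a class of diluted spin glasses, optimizing over all finite depths is now known to give the free energy [12], but this does not tell whether some finite depth suffices.

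We treat regular random (RR) graphs of degree $K\ge3$ and Erdős–Rényi (ER) graphs of mean degree $c>1$. The weights are either *unit weights* or *continuous weights*. Continuous weights are independent, with a common density $p$ that is continuous on $\mathbb R$ and positive exactly on $(w_-,w_+)$, where $1\le w_-<w_+\le2$. For unit weights we put $w_\pm=1$.

Let $\phi=\liminf\mathbb E\Gamma_N/N$. Section II defines the $r$-step functional $\Phi_r$ and its supremum $\phi_r$. The supremum runs over all Parisi parameters and all order parameters, with real-valued fields and site-to-site fluctuations allowed. The case $r=0$ is the RS theory, and $\Phi_1$ is the zero-temperature grand free energy density of [3]. Section III derives a stability criterion valid for every $r$. Section IV proves the following dichotomy.

**Theorem 1.** *For continuous weights, on RR graphs with $K\ge4$ and on ER graphs with $c>1$,*
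$$\phi_0<\phi_1<\phi_2<\cdots\le\phi .$$
*For each $r$ there is $\varepsilon_r>0$ such that $\Gamma_N\ge(\phi_r+\varepsilon_r)N$ with high probability.*

**Theorem 2.** *For continuous weights on RR graphs with $K=3$, $\Gamma_N/N\to\phi_0$ in probability.*

Section V returns to the unit weights of [3].

**Theorem 3.** *Take unit weights, and $K\ge4$ or $c>1$. Let $\mu$ be the law of the cavity field under an $r$-step order parameter. Suppose that one of the following holds:*

1. *$\mu$ is concentrated on the integers;*
2. *$\mu$ gives positive mass to values above $1/2$;*
3. *the non-atomic part of $\mu$ is nonzero and has a bounded density.*

*Then the value of $\Phi_r$ at this order parameter is strictly less than $\phi_{r+1}$, and hence strictly less than $\phi$.*

Theorem 1 does not extend to unit weights in all degrees. For $K=4$, the constant field $1/3$ gives the exact value $1/3$.

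The instability reflects the nonlocal nature of cycles. A vertex can pass a cavity field on unchanged, so a small change of that field can travel along a path without loss. With continuous weights, a vertex of degree at least four can also make the change branch. The proofs show that this branching is never compensated, whatever hierarchy of states lies above the fields.

## II. Model and mean field theories

Let $P(d)$ be the limiting degree distribution, $\bar d$ its mean, and $Q(k)=(k+1)P(k+1)/\bar d$.

### A. Local constraints and the min-sum equation

The *cost* of an orientation of the edges is the total weight of the vertices with out-degree at least two (compare the relaxations in [13]). Let $L_N$ be the minimum cost.

In a legal configuration of [2,3], each vertex is empty, is a root, or points to an occupied neighbor. Each edge between occupied vertices carries exactly one arrow. The energy is the weight of the empty vertices, and $E_0$ is its minimum. If $\zeta_N$ is the largest number of vertex-disjoint cycles, then
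$$L_N\le E_0\le\Gamma_N\le L_N+2\zeta_N. \tag{1}$$
For the first inequality, orient the edges without arrows away from empty vertices. For the second, root each tree of the remaining forest. For the third, note that the vertices of out-degree at most one induce a graph with at most one cycle per component.

For a list $u$ of fields in $[0,2]$, let $S$ be its sum, $M$ its maximum, and $R=S-M$. All three vanish for the empty list. The entries other than one chosen maximum are called *non-maximal*. Define
$$V(w;u)=\min(w,R),\qquad W(u,u')=\min(u,u'),$$
$$f(w;u)=\min(w,S)-\min(w,R)=\begin{cases}M&\text{if }S\le w\quad\text{(a copy)},\\ w-R&\text{if }R<w<S\quad\text{(a reflection)},\\ 0&\text{if }w\le R.\end{cases}$$
These are the zero-temperature vertex term, edge term and update rule of [2,3], written in terms of the single field $u_{i\to j}=-\lim\beta^{-1}\ln(q^0_{i\to j}+q^i_{i\to j})$. Since $R(u_0,u)=R(u)+\min(u_0,M(u))$, they satisfy
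$$V(w;u_0,u)=V(w;u)+W(u_0,f(w;u)). \tag{2}$$

By (2), the distributional derivative $\partial_s\partial_{s'}V(w;s,s',u)$ is $+ds$ on the first of the segments
$$\{s=s',\ M<s<w-S\},\qquad\{s+s'=w-R,\ 0<s,s'<M\}, \tag{3}$$
and $-ds$ on the second. It vanishes elsewhere. At most one segment is nonempty, and on them $V$ equals $s+S$ and $w$ respectively. The mixed derivative of $W$ is $ds$ on the diagonal.

### B. The $r$-step theory

Let $X_0=[0,2]$, and let $X_j$ be the compact space of probability measures on $X_{j-1}$. Fix finite parameters $y_1\ge\dots\ge y_r\ge y_{r+1}=0$, with $y_1$ at the innermost level. For a function $F=F^{(0)}$ of $n$ fields and for $x_1,\dots,x_n\in X_j$, put
$$F^{(j)}(x_1,\dots,x_n)=-\frac1{y_j}\ln\int e^{-y_jF^{(j-1)}}\,dx_1\cdots dx_n .$$
When $y_j=0$ this means the plain average.

An element of $X_r$ is a *survey*, and an *order parameter* is a law $\rho$ on surveys. With $d\sim P$, a weight $w$, and $x_i\sim\rho$ all independent, define
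$$\Phi_r(\rho,\mathbf y)=\mathbb E\,V^{(r)}(w;x_1,\dots,x_d)-\frac{\bar d}2\,\mathbb E\,W^{(r)}(x_1,x_2),\qquad\phi_r=\sup_{\rho,\mathbf y}\Phi_r. \tag{4}$$
The *field law* $\mu$ is obtained by sampling a survey from $\rho$, then sampling from that survey, and so on down to $X_0$.

We call $\mathbf y$ *strict* if $y_1>\dots>y_r>0$; this is automatic when $r=0$. For signed measures on $X_r$, write $(\nu,\nu')=\iint W^{(r)}d\nu\,d\nu'$. The next two lemmas are proved in Appendix A.

**Lemma 1.** *The form $(\cdot,\cdot)$ is positive semidefinite. If $\mathbf y$ is strict, it is positive definite on measures of total mass zero.*

**Lemma 2.** *For every $r$ and $\varepsilon>0$, $L_N\ge(\phi_r-\varepsilon)N$ with high probability. In particular $\phi_r\le\phi$.*

**Lemma 3.** *The sequence $\phi_r$ is nondecreasing. If $r=0$ or $\phi_r>\phi_{r-1}$, the supremum in (4) is attained with strict $\mathbf y$.*

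*Proof.* Replacing each field $u$ by $\delta_u$ adds an innermost level, with any parameter $y_0\ge y_1$, and does not change the value. If $y_j=y_{j+1}$, taking barycenters merges these two levels and preserves both the value and $\mu$.

For $x\in X_1$ and $y_1>0$, put $\bar u=-y_1^{-1}\ln\int e^{-y_1u}x(du)$. Since $V$ is a minimum of additive functions, $V^{(1)}(w;x)\le V(w;\bar u)$. Since $e^{-y_1W}\le e^{-y_1u}+e^{-y_1u'}$, we also have $W^{(1)}(x,x')\ge W(\bar u,\bar u')-y_1^{-1}\ln2$. Therefore
$$\Phi_r\le\phi_{r-1}+\frac{\bar d\ln2}{2y_1}.$$
If $\phi_r>\phi_{r-1}$, then $y_1$ is bounded along a maximizing sequence. Continuity and compactness give a maximizer, and its levels cannot merge. For $r=0$, compactness suffices. ∎

Call $(\rho,\mathbf y)$ *terminal* if $\mathbf y$ is strict and $\Phi_r(\rho,\mathbf y)=\phi_{r+1}$. By Lemmas 2 and 3 and induction on $r$, Theorem 1 follows once we show that no terminal pair exists.

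## III. Local stability of the $r$-step theory

### A. First and second variations

Extend $f=f^{(0)}$ to surveys as follows. Let $f^{(j)}(w;x_1,\dots,x_k)$ be the law of $f^{(j-1)}$ under the product of the $x_i$, tilted by $\exp[-y_j(V^{(j-1)}-V^{(j)})]$. By induction, (2) holds at every level.

Let $T\rho$ be the law of $f^{(r)}$ with $k\sim Q$ independent inputs from $\rho$. Its linearization is
$$\Lambda\nu=\sum_kkQ(k)\,\mathbb E_w\,f^{(r)}_*\bigl(\nu\otimes\rho^{\otimes(k-1)}\bigr).$$
This operator is positive and bounded in total variation.

**Lemma 4.** *Let $\mathbf y$ be strict and let $\rho$ maximize $\Phi_r(\cdot,\mathbf y)$. Then $T\rho=\rho$, and every signed measure $\nu$ of mass zero satisfies*
$$\mathbb E\Bigl[d(d-1)\iint V^{(r)}(w;x,x',x_3,\dots,x_d)\,\nu(dx)\nu(dx')\Bigr]\le\bar d\,(\nu,\nu). \tag{5}$$

*Proof.* By (2), the first derivative of $\Phi_r$ in the direction $\nu$ is $\bar d\,(\nu,T\rho-\rho)$. The direction $T\rho-\rho$ is admissible, so Lemma 1 gives $T\rho=\rho$. All first derivatives therefore vanish.

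Again by (2), the symmetric bilinear form on the left of (5) is $\bar d\,(\nu,\Lambda\nu')$. Thus $\Lambda$ is symmetric on measures of mass zero, and the second derivative of $\Phi_r$ is $\bar d\,(\nu,(\Lambda-1)\nu)$. This proves (5) whenever $\rho+\varepsilon\nu\ge0$ for small $\varepsilon$. By approximation in total variation, (5) holds on the cone $\mathcal C$ of mass-zero measures with $\nu^-\ll\rho$.

To remove this restriction, put $\nu_t=e^{t(\Lambda-1)}\nu$ and $g(t)=(\nu_t,\nu_t)$. Since $\Lambda\rho\ll T\rho=\rho$, the flow preserves $\mathcal C$. Hence $g$ is nonincreasing when $\nu\in\mathcal C$.

Any mass-zero $\nu$ is the difference of two elements of $\mathcal C$, namely $\nu^\pm-\nu^\pm(X_r)\rho$. By the triangle inequality, $g$ is therefore bounded on $[0,\infty)$ for every such $\nu$. It is also convex, because $g''=4((\Lambda-1)\nu_t,(\Lambda-1)\nu_t)\ge0$. So $g'(0)\le0$, which is (5). ∎

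### B. The stability criterion

For the rest of this section, $(\rho,\mathbf y)$ is terminal and $y=y_1$, with $y=0$ if $r=0$.

Sample $d$, $w$ and $d$ surveys. Descend from the surveys to fields $u_1,\dots,u_d$, using the tilts $\exp[-y_j(V^{(j-1)}-V^{(j)})]$. Let $\langle Z\rangle$ be the expectation of $e^{yV}Z$ under this procedure. The tilts and the factor $e^{yV}$ multiply to $\exp\sum_{j=1}^r(y_j-y_{j+1})V^{(j)}$. Consequently
$$\langle Z\rangle=\mathbb E[H(w;u)Z],\qquad1\le H\le e^{2y}, \tag{6}$$
where on the right the fields are independent with law $\mu$. The function $H$ is symmetric in the fields and continuous in $w$. Probabilities below refer to this independent law.

Define $\langle\cdot\rangle_e$ in the same way for two fields, using $W$ instead of $V$. Subscripts denote deleted entries: $f_i$ and $V_i$ are computed without $u_i$, and $S_{ij},M_{ij},R_{ij}$ without $u_i$ and $u_j$.

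By (2), each vertex tilt is the product of the tilt defining $f^{(j)}$ and an edge tilt. Together with $T\rho=\rho$, this gives, for bounded $g$,
$$\Bigl\langle\sum_ie^{-yV_i}g(u_i,f_i)\Bigr\rangle=\bar d\,\langle g(u,u')\rangle_e. \tag{7}$$
Taking $g$ to depend only on its second argument yields the following fact.

> **(F)** The measure $\mu$ and the law of $f(w;u_1,\dots,u_k)$, with $k\sim Q$ and independent $u_i\sim\mu$, are bounded by constant multiples of each other.

A *test function* is a bounded Borel function $\gamma(u,s)\ge0$ on $[0,2]^2$ which, as a function of $s$, is a step function with a bounded number of steps. Define
$$A(\gamma)=\Bigl\langle\sum_{i\ne j}\int\gamma(u_i,s)\gamma(u_j,s)\,\mathbf 1[M_{ij}<s<w-S_{ij}]\,e^{-y(s+S_{ij})}ds\Bigr\rangle,$$
$$B(\gamma)=\Bigl\langle\sum_{i\ne j}\int\gamma(u_i,s)\gamma(u_j,s')\,\mathbf 1[0<s,s'<M_{ij}]\,e^{-yw}ds\Bigr\rangle,\qquad s'=w-R_{ij}-s,$$
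$$C(\gamma)=\Bigl\langle\sum_i\int\gamma(u_i,s)\gamma(f_i,s)\,e^{-y(s+V_i)}ds\Bigr\rangle.$$
Replacing the second factor $\gamma$ by $\gamma'$ gives bilinear forms. All three are symmetric; for $C$ this follows from (7).

**Proposition 5.** *For a terminal pair, $A(\gamma)+B(\gamma)\le C(\gamma)$ for every test function $\gamma$.*

The proof is in Appendix B. It splits a field into two nearby values on a new innermost level. This squares the signs in (3), so that copies and reflections contribute with the same sign.

### C. Local stability results

Let $a$ and $b$ be the least and greatest points of $\operatorname{supp}\mu$, and put
$$\theta=\tfrac12\bigl(w_+-(K-3)a\bigr).$$
In the ER ensemble $Q(0)>0$, so (F) gives $\mu\{0\}>0$. There $a=0$, and terms such as $(K-3)a$ are read as zero.

We always have $\theta>0$. Indeed, if $a>0$, then $a\le f\le w-(K-2)a$ almost surely, so $\theta\ge a$.

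**Lemma 6.** *For continuous weights, $\mu[\theta,2]=0$. For unit weights, $b\le\theta$.*

*Proof.* Suppose not. Take $t=\theta$ in the first case and $t\in(\theta,b)$ in the second, so that $\mu[t,2]>0$. Put
$$\gamma_1=\delta^{-1}\mathbf 1[u\ge t,\ t-\delta<s<t],\qquad\gamma_2=1 .$$

Suppose $f_i\ge t$, and let $u_j$ be a largest field other than $u_i$. Then $u_j\ge t$ and $V_i=S_{ij}\le w-t$. So the $i$th term of $C(\gamma,\gamma_1)$ equals the $(i,j)$ term of $A(\gamma,\gamma_1)$, unless $M_{ij}>t-\delta$.

The exception forces $w>2t-\delta+(K-3)a$. For unit weights this is impossible when $\delta$ is small. For continuous weights it has probability $o(\delta)$, because $p(w_+)=0$. Each term is $O(1/\delta)$, so
$$(C-A)(\gamma_1,\gamma_1)\le o(1),\qquad(C-A)(\gamma_2,\gamma_1)\le o(1).$$

By (F), a list of inputs has $M\ge t$ and $w-R\ge t$ with positive probability. Deleting a non-maximal entry preserves these inequalities. Hence the event
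$$u_j\ge t,\qquad M_{ij}\ge t,\qquad w-R_{ij}\ge t$$
has positive probability. Also $w-R_{ij}<2t$ almost surely. On this event, for small $\delta$, every $s'\in(t-\delta,t)$ gives $0<w-R_{ij}-s'<t$. Thus $\kappa:=\liminf_{\delta\to0}B(\gamma_2,\gamma_1)>0$, and
$$\limsup_{\delta\to0}\,(C-A-B)(\gamma_1+\varepsilon\gamma_2)\le-2\varepsilon\kappa+\varepsilon^2C(\gamma_2).$$
For small $\varepsilon$ this contradicts Proposition 5. ∎

The next lemma says that a set of small fields cannot be sustained by copying alone.

**Lemma 7.** *We have $\mu\ne\delta_0$. Moreover, there are no $t<\theta$ and Borel set $J\subseteq[0,t]$ with $\mu(J)>0$ such that, almost surely, $f\in J$ implies $k\ge1$, $f=M$ and $R+t<w$.*

*Proof.* Take $\gamma=\mathbf 1[u\in J,\ t<s<t+\delta]$ and let $\delta\to0$ in $A/\delta\le C/\delta$. This gives
$$\Bigl\langle\sum_{i\ne j}\mathbf 1[u_i,u_j\in J,\ M_{ij}\le t,\ t+S_{ij}<w]\,e^{-yS_{ij}}\Bigr\rangle\le\Bigl\langle\sum_i\mathbf 1[u_i,f_i\in J]\,e^{-yV_i}\Bigr\rangle. \tag{8}$$
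If $\mu=\delta_0$, choose $t=0$ and $J=\{0\}$. Then $H=1$ and (8) reads $\mathbb E\,d(d-1)\le\bar d$, which is false.

Now suppose that $t$ and $J$ are as in the statement. Every term on the right of (8) occurs on the left, with $u_j$ a largest field other than $u_i$.

With positive probability, three fields lie in $J$, the others are at most $t$ and close to $a$, and $w$ is close to $w_+$. (If $t=a$, then $a$ is an atom.) Since $2t+(K-3)a<w_+$, all six ordered pairs of the three fields then contribute on the left. Only one pair for each $i$ was needed to match the right side. So the left side is strictly larger, a contradiction. ∎

## IV. Continuous weights

### A. Regular graphs with $K\ge4$ and Erdős–Rényi graphs

*Proof of Theorem 1.* Suppose that a terminal pair exists.

**The field law.** Lemma 6 gives $\mu[\theta,2]=0$, so $b\le w_+/2\le w_-$. Since $w$ has a density, a reflection takes any given value with probability zero. Lemma 7 with $J=\{t\}$ therefore shows that $\mu$ has no positive atom. The same lemma gives $b>0$.

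In the RR ensemble we also have $(K-1)b>w_-$. Otherwise $b<\theta$, and Lemma 7 would be violated by $t=b$ and $J=[0,b]$.

**Branching occurs.** Put $k=K-1$ in the RR ensemble. In the ER ensemble choose any $k\ge3$ with $kb>w_-$. Since $b$ is not an atom, there is $t\in\operatorname{supp}\mu$ slightly below $b$ with $2t<w_+$ and $kt>w_-$.

We claim that some $w\in(w_-,w_+)$ and some list in $(\operatorname{supp}\mu)^k$ with at least three positive entries produce a reflection.

- If $\mu\{0\}>0$, choose $w\in(w_-,w_+)$ with $(j-1)t<w<jt$ for some $3\le j\le k$. Use $j$ entries equal to $t$ and $k-j$ zeros.
- If $\mu\{0\}=0$, then all inputs and, by (F), the output are positive almost surely. The event $S>w$ has positive probability, and on it the output is a reflection.

The reflected value belongs to $\operatorname{supp}\mu$, by (F) and the continuity of $f$. Appending it to the list gives a point of $(\operatorname{supp}\mu)^{k+1}$ with at least four positive entries and with $R=w$.

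Let $n$ be the number of positive non-maximal fields among $u_1,\dots,u_d$, and put $h=p(R)H(R;u)e^{-yR}$. By (6) and the continuity of $p$, we have shown that
$$\mathbb E\bigl[h\,\mathbf 1[n\ge3]\bigr]>0. \tag{9}$$

**The test.** Take $\gamma=\delta^{-1}\mathbf 1[0<u<s<u+\delta]$. Split $C=C_{\rm copy}+C_{\rm refl}$ according to the type of $f_i$.

For a copy $f_i=u_j$, the condition $s>M_{ij}$ holds automatically on the range of integration. The $i$th term of $C_{\rm copy}$ thus equals the $(i,j)$ term of $A$, unless $S_i\le w<S_i+\delta$. Given the fields, this exception has probability $O(\delta)$. The term itself is at most
$$\delta^{-1}\mathbf 1[u_i,u_j>0,\ |u_i-u_j|<\delta].$$
Since $\mu$ has no positive atom, it follows that $C_{\rm copy}\le A+o(1)$.

For the other terms, fix the fields and integrate over $w$ first. The positive fields are almost surely distinct.

- The $i$th term of $C_{\rm refl}$ is an approximate identity at $w=R_i+u_i$, subject to $R_i<w<S_i$. Its integral tends to $h$ if $0<u_i<M_i$, and to zero otherwise.
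- In the $(i,j)$ term of $B$, change variables from $w$ to $s'$. The integral tends to $h$ if $0<u_i,u_j<M_{ij}$, and to zero otherwise.

Each integral is at most $e^{2y}\max p$. Dominated convergence gives
$$C_{\rm refl}\to\mathbb E[nh],\qquad B\to\mathbb E[n(n-1)h].$$
Proposition 5 now implies $\mathbb E[n(n-2)h]\le0$.

When $n=1$ we have $R\le b\le w_-$, so $h=0$. The integrand is therefore nonnegative, and by (9) its expectation is positive. This contradiction proves the theorem. ∎

### B. Low positive temperatures

At inverse temperature $\beta$, a message of [2,3] specifies the probability $q^0$ of being empty and the probability $z\ge q^0$ of being empty or a root. The vertex and edge free energies are given by
$$e^{-\beta F_v}=e^{-\beta w}+\prod_lz_l+\sum_k(1-q^0_k)\prod_{l\ne k}z_l,$$
$$e^{-\beta F_e}=q_1^0q_2^0+(1-q_1^0)z_2+(1-q_2^0)z_1 .$$
The $r$-step free energy functional is (4), with messages in place of fields, $F_v$ and $F_e$ in place of $V$ and $W$, and $y_1\le\beta$.

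**Corollary 8.** *Under the assumptions of Theorem 1, let*
$$\beta>\frac{\ln(\bar d+2)+\frac12\bar d\ln2}{\phi_{r+1}-\phi_r}.$$
*With high probability, the free energy density $-(\beta N)^{-1}\ln Z(\beta)$ exceeds the supremum of the $r$-step functional by a fixed positive amount.*

*Proof.* Put $u=\min(2,-\beta^{-1}\ln z)$. Since $z_k+1-q_k^0\ge1$, we have $F_v\le V(w;u)$. Since $e^{-\beta F_e}\le z_1+z_2$, we have $F_e\ge W-\beta^{-1}\ln2$. So the functional is at most $\phi_r+\bar d\ln2/(2\beta)$.

There are at most $\prod_i(d_i+2)\le(\bar d+2+o(1))^N$ configurations. By (1) and Lemma 2, the free energy density is at least $\phi_{r+1}-\beta^{-1}\ln(\bar d+2)-o(1)$. ∎

### C. Cubic graphs

*Proof of Theorem 2.* By Lemma 2, it suffices to show that $\mathbb E\Gamma_N\le(\phi_0+o(1))N$. Following Aldous's approach to the assignment problem [14], we pass from a stationary solution on a tree to a fractional solution on the graph, and then round it.

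Let $\mu$ maximize $\Phi_0$. By Lemma 4, $f(w;u_1,u_2)$ has law $\mu$.

**The law $\mu$ has no atoms.** Put $\theta=w_+/2$ and $\pi(s)=2\,\mathbb P(u\le s,\ u<w-s)$. Counting the outputs above $s$ that have exactly one input above $s$ shows that $\pi(s)\le1$ for $s<b$.

Suppose that $\mu[\theta,2]>0$. For $s\ge\theta$, the fixed point equation gives
$$\mu[s,2]=2\mu[s,2]\,\mathbb P(u\le w-s).$$
By continuity, $2\,\mathbb P(u\le w-b)=1$, and in particular $b<w_+$. For $w$ slightly below $w_+$, the value $f(w;b,b)=w-b$ lies in $\operatorname{supp}\mu$. Hence $\mathbb E\,p(b+u)>0$. For small $\delta$ we obtain
$$\pi(b-\delta)\ge2\,\mathbb P(u<w-b+\delta)-2\,\mathbb P(w>2b-2\delta)=1+2\delta\,\mathbb E\,p(b+u)+o(\delta)>1.$$
This is a contradiction, so all fields are below $\theta\le1$.

For $t<\theta$, apply (5) with $\nu=\delta_{t+\delta}-\delta_t$. By (3), it reads $\int_t^{t+\delta}\pi(s)\,ds\le\delta+O(\delta^2)$. Therefore $\pi(t)\le1$.

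If $t>0$ were an atom, the fixed point equation would give
$$1=2\,\mathbb P(u<t,\ u<w-t)+\mu\{t\}\,\mathbb P(2t<w)<\pi(t),$$
which is impossible. At zero, the equation is $\mu\{0\}=\mu\{0\}^2$, while $2\mu\{0\}=\pi(0)\le1$. So $\mu\{0\}=0$.

**An orientation of the tree.** On a finite subtree of the 3-regular tree, take independent weights and feed independent $\mu$-distributed fields into the boundary. Compute all other fields with $f$. These laws are consistent, so they define an automorphism-invariant process on the whole tree.

The two opposite fields on an edge are independent, hence distinct. Orient the edge from $i$ to $j$ when $u_{i\to j}<u_{j\to i}$.

At a vertex $i$, consider minimizing
$$w_i\mathbf 1[|Y|\ge2]+\sum_{j\in\partial i\setminus Y}u_{j\to i}$$
over subsets $Y$ of its neighborhood $\partial i$. The minimum is $V$. The minimum subject to $j\in Y$, less the minimum subject to $j\notin Y$, equals $u_{i\to j}-u_{j\to i}$. So the out-neighbors of $i$ form the minimizer. Taking expectations, the mean cost per vertex is $\mathbb EV-\frac32\mathbb EW=\phi_0$.

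**A fractional orientation of the graph.** On $[0,1]^3$ define the convex function
$$\ell(x)=\max\Bigl\{0,\ \tfrac12(x_1+x_2+x_3-1),\ x_1+x_2-1,\ x_1+x_3-1,\ x_2+x_3-1\Bigr\}.$$
At the corners it equals $\mathbf 1[x_1+x_2+x_3\ge2]$. A fractional orientation consists of numbers $\xi_{ij}=1-\xi_{ji}\in[0,1]$. Its cost is $\sum_iw_i\,\ell((\xi_{ij})_{j\in\partial i})$.

On the tree, let $\xi_{ij}$ be the conditional probability of the orientation $i\to j$, given the weights within distance $m$ of the edge. By martingale convergence and Jensen's inequality, the mean cost per vertex is at most $\phi_0+o(1)$ as $m\to\infty$.

Use this rule on the random cubic graph wherever the neighborhood is a tree, and use $1/2$ elsewhere. The expected minimum fractional cost is then at most $(\phi_0+o(1))N$.

**Rounding.** Hold the integral coordinates of a point $x$ fixed, and regard $\ell$ as a function of the others.

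- With one fractional coordinate, $\ell$ is affine.
- With two, it is $\max(0,x_1+x_2-1)$ or $\max(x_1,x_2)$.
- With three, at most two of its five pieces are maximal at $x$. Indeed, if $0$ and $x_1+x_2-1$ are both maximal, then $x_3=0$. If $x_1+x_2-1$ and $x_1+x_3-1$ are both maximal, then $x_1=1$.

Take an extreme point of the set of minimizers of the fractional cost. Let $E'$ be its set of fractional edges. Let $U$ be the set of vertices of positive weight that meet at least two of them.

If $|E'|>|U|$, some nonzero direction supported on $E'$ preserves the difference of the active pieces at every vertex of $U$. The cost is locally affine in that direction, hence constant, which contradicts extremality. Thus $|E'|\le|U|$. Counting degrees shows that $E'$ is a union of vertex-disjoint cycles within $U$.

Set one weight on each of these cycles to zero, freeze the integral edges, and repeat the argument. The new extreme minimizer is integral. Hence $L_N$ is at most the fractional minimum plus $2\zeta_N$.

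Finally, $\mathbb E\zeta_N=o(N)$, because the expected number of cycles of each fixed length is bounded. Inequality (1) completes the proof. ∎

## V. The minimum feedback vertex set size

*Proof of Theorem 3.* Suppose that the value equals $\phi_{r+1}$. Merging equal levels gives a terminal pair with the same $\mu$. By Lemmas 6 and 7, $b\le\theta\le1/2$ and $\mu\ne\delta_0$. This rules out cases 1 and 2.

In case 3, call a number *diffuse* if it lies outside the countable additive group generated by $1$ and the atoms of $\mu$. The non-atomic part $\mu_c$ is the restriction of $\mu$ to diffuse values. A copy is diffuse exactly when the maximal input is diffuse. Almost surely, a reflection is diffuse exactly when some non-maximal input is diffuse.

**Branching occurs.** Let $\mathcal B$ be the event that the output is a reflection with at least two diffuse non-maximal inputs. We show that $\mathbb P(\mathcal B)>0$.

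Let $t=\max\operatorname{supp}\mu_c$, so that $a<t\le b$. Put $k=K-1$. In the ER ensemble, choose $k\ge3$ so large that $2t+(k-2)b>1$.

Suppose first that $2t+(k-2)b>1$. Start with the list $(t,t,b,a,\dots,a)$, which has $R\le1$ because $t\le\theta$. Change the entries $a$ to $b$ one at a time, stopping as soon as $S>1$. Each change raises $S$ by at most $b$, so the final list has $R\le1<S$. Replace $t$ by a slightly smaller point of $\operatorname{supp}\mu_c$. Then $R<1<S$, and nearby lists show that $\mathbb P(\mathcal B)>0$.

Suppose instead that $2t+(k-2)b\le1$. Both of the remaining possibilities lead to a contradiction.

- If $t+(k-1)b>1$, take $t'\in\operatorname{supp}\mu_c$ slightly below $t$. Lists near $(t',b,\dots,b)$ with diffuse first entry are reflected to diffuse values near $1-(k-2)b-t'>t$. This contradicts (F).
- If $t+(k-1)b\le1$, every diffuse output is almost surely a copy with $R+t<kt\le1$. Also $t<\theta$, since $K\ge4$ and $a<t$. This contradicts Lemma 7, with $J$ the set of diffuse values in $[0,t]$.

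**The test.** Put
$$\gamma=\delta^{-1}\mathbf 1[u\text{ diffuse},\ |s-u|<\delta/2],\qquad\tau(z)=\delta^{-2}(\delta-|z|)^+.$$
The $i$th term of $C$ is at most $1/\delta$. It vanishes unless $u_i$ is diffuse and within $\delta$ of $f_i$. Since $\mu_c$ has bounded density, its average over $u_i$ is $O(1)$. We may therefore discard any event of probability $O(\delta)$ concerning the other fields, at a cost of $O(\delta)$.

For a copy $f_i=u_j$, discard the event that $u_j$ is within $\delta$ of $M_{ij}$ or of $1-S_{ij}$. What remains equals the $(i,j)$ term of $A$.

For a reflection, discard the event that $f_i$, or one of its diffuse non-maximal inputs, is within $2\delta$ of $0$ or of $M_i$. Each discarded event confines a diffuse field to a set of length $O(\delta)$. The constants are polynomial in $d$, so they can be averaged over $P$.

For diffuse $u_i$ and $f_i$, the remaining reflection term of $C$ equals $(1+O(\delta))\,e^{-y}\tau(u_i-f_i)$. Each diffuse non-maximal input $u_j$ of $f_i$ contributes $e^{-y}\tau(u_i-f_i)$ to $B$. There is always at least one such input, and on $\mathcal B$ there are at least two.

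Let $\lambda$ be the law of the output restricted to $\mathcal B$. It is a nonzero measure, and by (F) it is bounded by a multiple of $\mu_c$. Using (6), we obtain a constant $\kappa>0$ such that
$$A+B-C\ge\kappa\iint\tau(u-u')\,\lambda(du)\lambda(du')-O(\delta).$$
The double integral is the squared $L^2$ norm of $\lambda*\delta^{-1}\mathbf 1_{(0,\delta)}$. By Cauchy–Schwarz it is at least $\lambda([0,2])^2/3$. For small $\delta$ this contradicts Proposition 5. ∎

## VI. Conclusion

With the continuous weights considered here, the 1RSB theory of the FVS problem is one member of an infinite, strictly improving sequence of lower bounds. This holds for every $K\ge4$ and every $c>1$, however narrow the weight distribution is. Among regular graphs, degree three is the only exception, and there the RS theory is already exact.

We have not estimated the gaps $\phi_{r+1}-\phi_r$, and we have not proved that $\phi_r\to\phi$. For unit weights, Theorem 3 leaves some field laws on $[0,1/2]$ open, notably purely atomic laws with fractional values. It therefore does not decide whether the optimized 1RSB value is exact at any particular degree $K\ge5$. Proposition 5 gives a necessary condition that any remaining candidate must pass.

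## Appendix A: Positive kernels and the interpolation bound

We adapt the interpolation method [15] in the form developed for prescribed degrees by Salez and by Lelarge and Oulamara [16].

Let $\mathcal H(\sigma,\mathbf u)$ be a continuous energy function. Here $\sigma$ ranges over a finite set, and $\mathbf u$ is a finite family of fields governed by given surveys. A *port* is either a function $v(\sigma)\in[0,2]$ or a survey governing a fresh field $v$. For two ports, sampled independently, put
$$I=\Bigl[\min_\sigma\bigl(\mathcal H+W(v,v')\bigr)\Bigr]^{(r)}-\Bigl[\min_\sigma\mathcal H\Bigr]^{(r)}.$$
We claim that $I$ is a positive semidefinite kernel on ports.

By continuity, assume that $y_1,\dots,y_r$ are positive, and replace the minimum by $-y_0^{-1}\ln\sum_\sigma e^{-y_0(\cdot)}$ with $y_0>y_1$ large. Let $I^{(j)}$ be the corresponding difference at level $j$, and put $\kappa_j=1-e^{-y_jI^{(j)}}\in[0,1)$.

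The kernel $\kappa_0$ is a Gibbs average of the positive semidefinite kernel
$$1-e^{-y_0\min(v,v')}=\int_0^2y_0e^{-y_0t}\,\mathbf 1[v>t]\,\mathbf 1[v'>t]\,dt .$$
The kernel $\kappa_j$ is an average of $1-(1-\kappa_{j-1})^{y_j/y_{j-1}}$. This average runs over independent samples from the two ports, and over the variables of $\mathcal H$ with a weight that does not depend on the ports.

The power series of $1-(1-\kappa)^m$, for $0<m\le1$, and of $-\ln(1-\kappa)$ have nonnegative coefficients. The Schur product theorem now proves the claim by induction.

*Proof of Lemma 1.* Take $\mathcal H=0$, so that $I=W^{(r)}$. It remains to prove definiteness.

Write $\kappa_j(x,x')$ as an inner product of continuous feature vectors $\psi_j(x)$ and $\psi_j(x')$. The map $\psi_0$ is injective. For strict $\mathbf y$, every nonconstant coefficient of the two series above is positive.

Suppose that $\psi_j$ is injective. If one of these series in $\kappa_j$ has zero quadratic form at a mass-zero measure $\nu$, then $\nu$ annihilates every polynomial in the coordinates of $\psi_j$. By Stone–Weierstrass, $\nu=0$. Taking $\nu=x-x'$ in the first series shows that $\psi_{j+1}$ is injective. At the last level, the logarithmic series proves the lemma. ∎

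*Proof of Lemma 2.* Condition on the degrees. We may assume that their empirical law converges to $P$ and has bounded second moment. The graph is then the configuration model conditioned on being simple. Under these assumptions, the probability of simplicity stays bounded away from zero [17].

Switching two edges or changing one weight changes $L_N$ by at most 4. By Azuma's inequality, it suffices to bound $\mathbb EL_N$ in the configuration model.

Fix $(\rho,\mathbf y)$ and let $D=\sum_id_i$. Form $m$ uniformly random disjoint pairs of half-edges. Attach independent surveys from $\rho$ to $n$ other uniformly random half-edges. The remaining $z=D-2m-n$ half-edges are free.

For a set $\sigma$ of half-edges, put $v_h=2\cdot\mathbf 1[h\notin\sigma]$ and
$$\mathcal H=\sum_iw_i\,\mathbf 1[\sigma\text{ has at least two half-edges at }i]+\sum_{\text{pairs}}W(v_h,v_{h'})+\sum_{\text{surveyed }h}W(v_h,u_h).$$
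Let $G(m,n)=\mathbb E[\min_\sigma\mathcal H]^{(r)}$. Then
$$G(D/2,0)\le\mathbb EL_N,\qquad G(0,D)=\sum_i\mathbb EV^{(r)}(w;x_1,\dots,x_{d_i}).$$
Adding one pair or one survey changes $G$ by at most 2.

Let $\alpha$ be the uniform law on the ports $v_h$ of the free half-edges. Adding a pair raises $G$ by $\mathbb EI(\alpha,\alpha)+O(1/z)$. Adding a survey raises it by $\mathbb EI(\alpha,\rho)$. Moreover $I(\rho,\rho)=(\rho,\rho)$. The inequality $I(\alpha-\rho,\alpha-\rho)\ge0$ therefore gives
$$G(m,n+1)\le\tfrac12\bigl[G(m,n)+G(m+1,n)\bigr]+\tfrac12(\rho,\rho)+O(1/z).$$

Start from $m=0$ with $z_0=\lfloor D^{2/3}\rfloor$ free half-edges. Repeatedly lower $n$ by one, each time raising $m$ by one with probability $1/2$. The number of free half-edges performs a simple random walk. Stop if it deviates from $z_0$ by $z_0/2$, which happens with probability $o(1)$.

Summing the inequality along this walk gives
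$$G(D/2,0)\ge G(0,D)-\tfrac12D\,(\rho,\rho)-o(N)=N\Phi_r(\rho,\mathbf y)-o(N).$$
Taking the supremum over $(\rho,\mathbf y)$ proves the lemma. ∎

## Appendix B: Proof of the stability criterion

Embed the terminal pair in the $(r+1)$-step theory, with a new innermost parameter $y_0>y$. The embedded pair is a maximizer, so (5) holds at depth $r+1$.

**The perturbation.** For $0\le s\le2-\eta$, define two laws on $X_1$:
$$\chi_s^+=\delta_{(\delta_s+\delta_{s+\eta})/2},\qquad\chi_s^-=\tfrac12\bigl(\delta_{\delta_s}+\delta_{\delta_{s+\eta}}\bigr).$$
Both choose between $s$ and $s+\eta$ with equal probabilities. The choice is averaged with parameter $y_+=y_0$ in the first case and with parameter $y_-=y$ in the second.

Apply the Markov kernel
$$u\ \longmapsto\ \Bigl(1-\varepsilon\int_0^{2-\eta}\gamma(u,s)\,ds\Bigr)\delta_{\delta_u}+\varepsilon\int_0^{2-\eta}\gamma(u,s)\,\chi_s^\pm\,ds$$
to every innermost measure of $\rho$, or to $\rho$ itself if $r=0$. This gives two $(r+1)$-step order parameters $\rho^\pm$. We insert $\nu=\rho^+-\rho^-$ into (5).

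**A single pair of splittings.** Let $F$ be $V$ or $W$. Fix the weight and all fields except the first two. On $\{s,s+\eta\}\times\{s',s'+\eta\}$, write
$$F=\bar F+\alpha\xi+\alpha'\xi'+\Delta\xi\xi',\qquad\xi,\xi'=\pm1 .$$
The coefficients $\alpha,\alpha',\Delta$ are $O(\eta)$.

For signs $\sigma,\sigma'$, let $F^{\sigma\sigma'}$ be the result of averaging the two choices with parameters $y_\sigma$ and $y_{\sigma'}$, the inner level first. Expanding in cumulants gives
$$F^{\sigma\sigma'}=\bar F-\tfrac12\bigl[y_\sigma\alpha^2+y_{\sigma'}\alpha'^2+\max(y_\sigma,y_{\sigma'})\Delta^2\bigr]+O(\eta^3).$$
If $\Delta=0$, then $F^{\sigma\sigma'}$ is exactly a function of $\sigma$ plus a function of $\sigma'$, and each varies by $O(\eta^2)$. Consequently
$$-\frac1y\sum_{\sigma,\sigma'}\sigma\sigma'e^{-yF^{\sigma\sigma'}}=\frac{y_0-y}2\,e^{-y\bar F}\Delta^2+O\bigl(\eta^4+\eta^3\mathbf 1[\Delta\ne0]\bigr). \tag{10}$$
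For $y=0$, the left side means $\sum\sigma\sigma'F^{\sigma\sigma'}$.

The quantity $4\Delta$ is the mass that $\partial_s\partial_{s'}F$ gives to the square $[s,s+\eta]\times[s',s'+\eta]$. By (3), it vanishes outside a strip of area $O(\eta)$. Away from the ends of the segment, its absolute value has the profile $(\eta-|t|)^+$ across the strip. Also $\int_{-\eta}^{\eta}(\eta-|t|)^2dt=2\eta^3/3$.

Integrating (10) against $\gamma(u_1,s)\gamma(u_2,s')\,ds\,ds'$ therefore gives
$$\frac{(y_0-y)\eta^3}{48}\int\gamma(u_1,s)\gamma(u_2,s')\,e^{-yF}\,|\partial_s\partial_{s'}F|(ds,ds')+O(\eta^4). \tag{11}$$
The ends of the segment and the jumps of $\gamma$ affect an area $O(\eta^2)$ of the strip, so they are included in the error. The error is uniform in $d$, $w$ and the fields.

**The outer levels.** If $r=0$, then $\varepsilon^{-2}\iint F^{(1)}d\nu\,d\nu$ is exactly the average of (11).

Let $r\ge1$. Regard $Z=e^{-yF^{(1)}}$, computed in the original hierarchy, as a function of the innermost measures. Using $\rho^\sigma$ and $\rho^{\sigma'}$ in the first two slots changes it to
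$$Z+\varepsilon Z_1^\sigma+\varepsilon Z_2^{\sigma'}+\varepsilon^2Z_{12}^{\sigma\sigma'},$$
where $Z_i^+-Z_i^-=O(\eta^2)$.

The remaining levels and the average over $\rho$ define a functional $\mathcal G$ of $Z$. Since $e^{-2y}\le Z\le1$, its first three derivatives near $Z$ are bounded in the supremum norm, uniformly in $d$. Its first derivative is
$$\mathcal G'(g)=-\frac1y\,\mathbb E\Bigl[g\,\exp\sum_{j=1}^r(y_j-y_{j+1})F^{(j)}\Bigr].$$

The alternating sum of $\mathcal G$ over $\sigma$ and $\sigma'$ equals
$$\varepsilon^2\Bigl[\mathcal G'\Bigl(\sum\sigma\sigma'Z_{12}^{\sigma\sigma'}\Bigr)+\mathcal G''(Z_1^+-Z_1^-,\,Z_2^+-Z_2^-)\Bigr]+O(\varepsilon^3).$$
The second term in the bracket is $O(\eta^4)$. The first is the average of (11) with exactly the weight that defines $\langle\cdot\rangle$ when $F=V$, and $\langle\cdot\rangle_e$ when $F=W$.

Divide (5) by $\varepsilon^2(y_0-y)\eta^3/48$. Let $\varepsilon\to0$, and then let $\eta\to0$. By (3) and the symmetry of the fields, the left side tends to $A(\gamma)+B(\gamma)$. By (7), the right side tends to $C(\gamma)$. This proves Proposition 5. ∎
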